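# Deadline Margins and the Limits of Formulations and Algorithms for the Anchor-Robust Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** project scheduling, anchored decisions, integrality gap, approximation, extended formulations.

## 1 Introduction

A project manager who books staff or equipment in advance must promise starting times before the durations of jobs are known. Promising all of them makes the project too long, so a choice has to be made. In the Anchor-Robust Project Scheduling Problem (AnchRob) of (Bendotti *et al.* 2019), one chooses a baseline schedule that meets a deadline $M$. The goal is to maximize the weight of the *anchored* jobs, whose starting times can be kept under every disruption in an uncertainty set.

The problem is NP-hard, and much of the work on it has been a search for strong formulations. A compact formulation $\mathcal F_{zh}$ and an exponential formulation $\mathcal F_h$ were proposed and combined in (Pass-Lanneau *et al.* 2020). In (Bendotti *et al.* 2021), $\mathcal F_{zh}$ was found to perform well numerically. It was also shown to be exact for a single disruption of fixed length when all paths of the project are critical. These works do not determine how far $\mathcal F_{zh}$ can be from the integer optimum, or whether another formulation or algorithm could do much better.

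**Contributions.** We answer both questions in terms of one parameter. An instance has *margin* $\varepsilon$ if the project can be completed by time $(1-\varepsilon)M$ in every scenario when no job is anchored. Below, $n$ bounds the number of jobs and $\eta>0$ is an arbitrarily small constant. As in the works above, worst-case longest path values are part of the input.

- For $\varepsilon\le 1/2$ and $n\ge 2/\varepsilon$, the worst-case integrality gap of $\mathcal F_{zh}$ is $\Theta(\log(\varepsilon n)/\varepsilon)$. The upper bound holds for every uncertainty set and comes with a polynomial-time algorithm. The lower bound remains true when all inequalities of $\mathcal F_h$ are added (Theorems 1 and 2).
- For margin $n^{-\gamma}$, with $0<\gamma\le1$ fixed, approximation within $n^{\gamma-\eta}$ is NP-hard. In particular, (AnchRob) is NP-hard to approximate within $n^{1-\eta}$ (Theorem 3).
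- For large $g$ and $n\ge g^{2+\eta}$, there is an instance with margin $g^{-1-\eta}$ on which every linear or semidefinite formulation with gap at most $g$ has size at least $2^{n/g^{2+\eta}}$. The formulation may depend on all data except the weights. No complexity assumption is used, and the exponent $2$ is optimal (Theorems 4 and 5).

The last two lower bounds hold for a single disruption of fixed length. For margin $n^{-\gamma}$, in the worst case and up to factors $n^{o(1)}$, rounding $\mathcal F_{zh}$ is thus the best polynomial-time algorithm unless P = NP. In the same sense, $\mathcal F_{zh}$ is the best polynomial-size formulation when $\gamma\le1/2$. For $\gamma>1/2$ it becomes so after one inequality is added. We do not settle whether the logarithmic factor is needed by all algorithms or formulations, which is the relevant question for constant margins.

The closest results to Theorems 4 and 5 concern stable sets in a fixed graph. Super-constant gaps for polynomial-size formulations were proved in (Bazzi *et al.* 2015), along with a linear-size formulation of gap $O(\sqrt n)$ derived from (Feige and Jozeph 2014). Super-polynomial semidefinite lower bounds for explicit polytopes go back to (Lee *et al.* 2015), and exponential ones were obtained in (OpenAI 2026) and (Kothari and Lin 2026). The preprint (arXiv:2612.35578) derives exponential bounds from bounded independence, and treats every fixed approximation factor for stable sets. Section 4.3 also relies on bounded independence. We need polynomial factors with a sharp exponent, so we prove the required statement in full.

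## 2 The Anchor-Robust Project Scheduling Problem with a margin

Let $J$ be a set of at most $n$ jobs. Let $G$ be an acyclic precedence graph on $J\cup\{s,t\}$ in which every job lies on an $s$–$t$ path. We write $i\prec j$ if $i\ne j$ and $G$ has an $i$–$j$ path. Arcs leaving $i$ have length $p_i\ge0$, with $p_s=0$. A *baseline schedule* is a vector $x\ge0$ such that $x_j-x_i\ge p_i$ on every arc $(i,j)$ and $x_t\le M$.

Let $\Delta\subseteq\mathbb R_+^J$ be a nonempty compact uncertainty set. A set $H\subseteq J$ is *anchored* if there is a baseline schedule $x$ such that, for each $\delta\in\Delta$, some schedule for the processing times $p+\delta$ agrees with $x$ on $H$. Subsets of anchored sets are anchored. For weights $a\in\mathbb R^J_+$, let $\mathrm{OPT}(a)$ be the maximum weight of an anchored set.

For $i\prec j$, let $L_0(i,j)$ be the length of a longest $i$–$j$ path. Let $L_\Delta(i,j)$ be the maximum of this length over the processing times $p+\delta$, $\delta\in\Delta$. We assume $M>0$ and $L_0(s,t)\le M$. Under *budgeted uncertainty with $\Gamma=1$*, each job has a given deviation and at most one job deviates. *1-disruption uncertainty* is the case where all deviations are equal.

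**Proposition 1.** *(Pass-Lanneau* et al. *2020) A set $H$ is anchored iff every chain $j_1\prec\dots\prec j_k$ in $H$ satisfies*

$$L_\Delta(s,j_1)+\sum_{i=2}^{k}L_\Delta(j_{i-1},j_i)+L_0(j_k,t)\le M. \tag{1}$$

*Proof.* By (Bendotti *et al.* 2019), a baseline schedule $x$ anchors $H$ iff $x_j-x_i\ge L_\Delta(i,j)$ for all $i\in H\cup\{s\}$ and $j\in H$ with $i\prec j$. Summing along a chain gives (1). Conversely, add these constraints to $G$ as arcs. Cutting an $s$–$t$ path of the new graph at the jobs of $H$ shows that its length is at most $M$. The earliest schedule of the new graph therefore anchors $H$. ∎

The linear relaxation of the compact formulation is

$$
(\mathcal F_{zh})\qquad
\begin{array}{ll}
\max \sum_{j\in J}a_jh_j &\\
z_j-z_i\ge L_0(i,j)+\big(L_\Delta(i,j)-L_0(i,j)\big)h_j & \forall j\in J,\ i\prec j\\
z_t-z_j\ge L_0(j,t) & \forall j\in J\\
z_t\le M,\quad z\ge0,\quad h\in[0,1]^J. &
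\end{array}
$$

Its feasible integer vectors $h$ are exactly the incidence vectors of anchored sets (Bendotti *et al.* 2021, Proposition 2). Formulation $\mathcal F_h$ consists of the inequalities $\sum_{j\in C}h_j\le|C|-1$ for the chains $C$ that violate (1).

An instance has *margin* $\varepsilon>0$ if $L_\Delta(s,t)\le(1-\varepsilon)M$. Since disruptions are nonnegative, this implies

$$L_\Delta(s,j)+L_0(j,t)\le(1-\varepsilon)M\qquad\forall j\in J. \tag{2}$$

In particular, every singleton is anchored.

Fix $(G,p,\Delta,M)$. A *formulation of size $D$* is a set $\{\pi(Y):Y\in\mathcal A,\ Y\succeq0\}\subseteq\mathbb R^J$ that contains the incidence vectors of all anchored sets. Here $\mathcal A$ is an affine space of symmetric $D\times D$ matrices and $\pi$ is an affine map. Diagonal matrices give the linear relaxations inside $[0,1]^J$ with $D$ inequalities and arbitrary additional variables. The *gap* of a formulation is the least $g$ such that $a\cdot h\le g\,\mathrm{OPT}(a)$ for all its points $h$ and all $a\ge0$. The time needed to construct a formulation is not restricted.

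## 3 The integrality gap of the compact formulation

### 3.1 A rounding algorithm for every uncertainty set

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $n\ge2/\varepsilon$. On every instance with at most $n$ jobs and margin $\varepsilon$, the gap of $\mathcal F_{zh}$ is at most $7\log_2(\varepsilon n)/\varepsilon$. Given the values $L_\Delta(i,j)$, an anchored set within this factor of the optimum can be found in polynomial time.*

*Proof.* Let $(z,h)$ be an optimal fractional solution and let $K=\lceil\log_2(\varepsilon n)\rceil$. We use a standard geometric grouping. For $0\le k<K$, let $J_k=\{j:2^{-k-1}<h_j\le2^{-k}\}$. Partition $[0,M]$ into $\lceil2^{k+1}/\varepsilon\rceil\le3\cdot2^k/\varepsilon$ intervals of length at most $\varepsilon2^{-k-1}M$. Group the jobs of $J_k$ by the interval that contains $z_j$.

Every group is anchored. Indeed, if $i\prec j$ and $j\in J_k$, then $z_j-z_i\ge h_jL_\Delta(i,j)\ge 2^{-k-1}L_\Delta(i,j)$. A chain $j_1\prec\dots\prec j_r$ in a group thus satisfies

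$$\sum_{i=2}^rL_\Delta(j_{i-1},j_i)\le2^{k+1}(z_{j_r}-z_{j_1})\le\varepsilon M.$$

Together with $L_0(j_r,t)\le L_0(j_1,t)$ and (2), this gives (1).

Return the heaviest set among the nonempty groups and the singletons, and let $W$ be its weight. Each $J_k$ contributes at most $3W/\varepsilon$ to $a\cdot h$. The remaining jobs have $h_j\le1/(\varepsilon n)$, so they contribute at most $W/\varepsilon$. Hence $a\cdot h\le(3K+1)W/\varepsilon\le7W\log_2(\varepsilon n)/\varepsilon$. ∎

On an instance without margin, one can ignore the jobs that cannot be anchored alone. The same proof then gives the same ratio to the optimum for deadline $M$, with a set that is anchored for deadline $(1+\varepsilon)M$.

### 3.2 A matching family of instances

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $n\ge2/\varepsilon$. There is an instance with at most $n$ jobs, margin $\varepsilon$ and budgeted uncertainty with $\Gamma=1$, on which $\mathcal F_{zh}$ together with all inequalities of $\mathcal F_h$ has gap at least $\log_2(\varepsilon n)/(320\varepsilon)$.*

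*Proof.* Let $N=\lfloor1/(2\varepsilon)\rfloor$, $K=\lfloor\log_4(n/(3N))\rfloor$, $M=2N$ and $p=0$. For $0\le k\le K$, a *cell of depth $k$* is an interval $I=[l(I),r(I)]\subseteq[N,2N]$ between consecutive multiples of $4^{-k}$. Put $d_I=2^{-k}$.

Each cell has a job $e_I$ of deviation $d_I$ and weight $0$, and a job $j_I$ of deviation $0$ and weight $d_I$. Both jobs of $I$ precede both jobs of $I'$ if $r(I)\le l(I')$. Job $e_I$ also precedes $j_I$ and both jobs of every cell strictly inside $I$. One more job $e_0$, of deviation $2N-1$ and weight $0$, precedes all the others. These relations form a partial order on at most $3N4^K\le n$ jobs.

The value $L_\Delta(i,j)$ is the largest deviation of a job $e$ with $i\preceq e\prec j$. Hence $L_\Delta(s,t)=M-1$, and the instance has margin $1/(2N)\ge\varepsilon$.

*Integer solutions.* Let $H$ be a nonempty anchored set of jobs $j_I$. Let $I_1,\dots,I_u$ be the inclusion-minimal cells with $j_I\in H$, from left to right. Let $I_1^*$ be the cell of depth $0$ containing $I_1$. For $i\ge2$, let $I_i^*$ be the largest cell that contains $I_i$ but not $I_{i-1}$.

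If $j_I\in H$, then $I_i\subseteq I\subseteq I_i^*$ for the first $I_i$ contained in $I$. The weight of $H$ is therefore at most $2\sum_id_{I_i^*}$. For $i\ge2$ we have $j_{I_{i-1}}\prec e_{I_i^*}\prec j_{I_i}$, so (1) gives $2N-1+\sum_{i\ge2}d_{I_i^*}\le2N$. It follows that $\mathrm{OPT}(a)\le4$.

*A fractional solution.* Set $z_s=z_{e_0}=0$, $z_t=M$, $z_{e_I}=l(I)$ and $z_{j_I}=r(I)$. Call a cell $I$ of depth $k$ *good* if $r(I)-l(I')\ge2^{-k-1}d_{I'}$ for all cells $I'\supseteq I$. Set $h_{j_I}=2^{-k-1}$ for good cells, and $h=0$ elsewhere.

As $z$ is nondecreasing along $\prec$, feasibility for $\mathcal F_{zh}$ reduces to the following condition: if $I$ is good and $e\prec j_I$, then $z_{j_I}-z_e$ is at least $h_{j_I}$ times the deviation of $e$. For $e=e_0$ this holds because $z_{j_I}\ge N$. For $e=e_{I'}$ with $I'\supseteq I$ it holds by definition. If $I'$ has depth $k'$ and lies to the left of $I$, then $z_{j_I}-z_{e_{I'}}\ge4^{-k}+4^{-k'}\ge2^{-k-k'}$, which suffices. By (2), a chain violating (1) has at least two jobs. Since $h\le1/2$, the inequalities of $\mathcal F_h$ hold as well.

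A cell of depth $k-i$, with $i\ge1$, contains $4^i$ cells of depth $k$ and prevents fewer than $2^{i-1}$ of them from being good. Since $\sum_{i\ge1}2^{-i-1}=1/2$, at least half of the $N4^k$ cells of depth $k$ are good. Each depth thus contributes at least $N/4$ to $a\cdot h$, and the gap is at least $N(K+1)/16$. Finally, $N\ge1/(4\varepsilon)$ and $K+1\ge\log_4(2\varepsilon n/3)\ge\frac15\log_2(\varepsilon n)$. ∎

## 4 Lower bounds for all algorithms and all formulations

### 4.1 Stable sets as anchored sets

A *biclique cover* of a graph is a family of pairs $\{A,B\}$ of nonempty vertex sets with two properties. Every vertex of $A$ is adjacent to every vertex of $B$, and every edge arises in this way from some pair. The *size* of the cover is $\sum(|A|+|B|)$. In the following reduction, the cover controls the number of jobs and a colouring controls the margin.

**Proposition 2.** *Let $\mathcal G=(V,E)$ be a graph, given with a proper colouring $c:V\to\{1,\dots,Q\}$ and a biclique cover of size $\Lambda$. One can build in polynomial time a 1-disruption instance with $V\subseteq J$, at most $3|V|+4\Lambda$ jobs and margin $1/(2Q+5)$, in which a subset of $V$ is anchored iff it is stable in $\mathcal G$.*

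*Proof.* We first build a network with arc lengths. For each $v\in V$, create an arc $(s,v)$ of length $2c(v)$ and an arc $(v,t)$ of length $2(Q-c(v))$.

Consider each pair of the cover in both orders $(A,B)$. Let $c_1<\dots<c_r$ be the colours that occur in $B$. Create new nodes $b_1,\dots,b_r$ and the following arcs:

- $(s,b_1)$ of length $2c_1$, and $(b_i,b_{i+1})$ of length $2(c_{i+1}-c_i)$ for $i<r$;
- $(b_i,v)$ of length $0$, for each $v\in B$ of colour $c_i$;
- $(u,b_i)$ of length $2(c_i-c(u))-2$, for each $u\in A$ with $c(u)<c_r$, where $i$ is least with $c_i>c(u)$.

The network is acyclic and its lengths are nonnegative. Turn each node other than $s$ and $t$ into a job of duration $0$. Subdivide each arc by a job whose duration is the length of the arc. This gives at most $3|V|+4\Lambda$ jobs. Let every deviation be $4$ and let $M=2Q+5$.

Suppose that an $s$–$t$ path meets $V$ in $v_1,\dots,v_k$, in this order. Then $k\ge1$, and the path reaches $v_1$ after length $2c(v_1)$. Consecutive vertices $v_i,v_{i+1}$ are adjacent in $\mathcal G$, and the part between them has length $2(c(v_{i+1})-c(v_i))-2$. The whole path therefore has length $2Q-2(k-1)$. In particular $L_\Delta(s,t)=2Q+4=M-1$, which gives the margin.

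We have $L_\Delta(i,j)=L_0(i,j)+4$ whenever $i\in V\cup\{s\}$, $j\in V$ and $i\prec j$. By Proposition 1, a set $H\subseteq V$ is anchored iff every $s$–$t$ path with $k$ vertices in $V$, of which $k'$ are in $H$, satisfies

$$2Q-2(k-1)+4k'\le2Q+5 .$$

If $H$ contains an edge, there is a path with $k=k'=2$, and the left side is $2Q+6$. If $H$ is stable, then $k\ge2k'-1$, and the left side is at most $2Q+4$. ∎

### 4.2 Hardness of approximation

**Theorem 3.** *Fix $0<\eta<\gamma\le1$. It is NP-hard to approximate (AnchRob) within $n^{\gamma-\eta}$ on instances with $n$ jobs and margin $n^{-\gamma}$, even under 1-disruption uncertainty with weights in $\{0,1\}$.*

*Proof.* For every fixed $\eta'>0$, it is NP-hard to approximate the stability number $\alpha$ of an $N$-vertex graph within $N^{1-\eta'}$ (Zuckerman 2007). Choose $k$ with $(k+3)(1-\eta/\gamma)\le k-1$, and form the $k$-th lexicographic power of the graph. Its vertices are the $k$-tuples of vertices. Two tuples are adjacent if their first differing entries are adjacent. Its stability number is $\alpha^k$.

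A position $i$, a prefix of length $i-1$ and an edge of the original graph define a biclique with sides of size $N^{k-i}$. These bicliques form a cover of size at most $kN^{k+1}$. Give all tuples distinct colours and apply Proposition 2, with weight $1$ on $V$ and $0$ elsewhere. For large $N$, the instance has at most $N^{k+2}$ jobs and margin $N^{-k-2}$. Its optimum is $\alpha^k$.

Add jobs of duration $0$ and weight $0$, joined only to $s$ and $t$, until there are $n=N^{\lceil(k+2)/\gamma\rceil}$ jobs. The instance now has margin $n^{-\gamma}$, and $n^{\gamma-\eta}\le N^{k-1}$. An approximation within $n^{\gamma-\eta}$ would thus give $\alpha$ within $N^{1-1/k}$. ∎

### 4.3 A lower bound on semidefinite factorizations

Let $\Sigma$ be an alphabet of size $q\ge2$, and give $\Sigma^m$ the uniform measure. Fix an orthonormal basis $\varphi_0=1,\varphi_1,\dots,\varphi_{q-1}$ of the real functions on $\Sigma$. The products $\varphi_\alpha(y)=\prod_i\varphi_{\alpha_i}(y_i)$ form an orthonormal basis on $\Sigma^m$. The *degree* $|\alpha|$ is the number of nonzero entries of $\alpha$.

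For a matrix-valued function $F$, let $F^{\le d}$ be its part of degree at most $d$. Write $|\cdot|$ for the Frobenius norm and $\|F\|_r=(\mathbb E|F(y)|^r)^{1/r}$. The noise operator $T_\sigma$ averages over keeping each coordinate independently with probability $\sigma$ and resampling it otherwise. It multiplies $\varphi_\alpha$ by $\sigma^{|\alpha|}$.

We use three known facts.

- **(F1)** For $0<\theta\le1$, the map $X\mapsto X^\theta$ is monotone on positive semidefinite (psd) matrices. Moreover $(X^\theta)_{11}\preceq(X_{11})^\theta$ for a principal block $X_{11}$ (Bhatia 1997, Chapter V).
- **(F2)** There is an absolute constant $b\ge2$ such that $\|F-F^{\le d}\|_6\le b^d\|F\|_6$ for all $q$, $m$ and $d\ge1$. For real $F$ this follows from Bourgain's bound $\|F^{\le d}\|_6\le C^d\|F\|_6$ (O'Donnell 2014, Theorem 10.39). For matrix-valued $F$, apply the real case to the inner product of $F$ with a standard Gaussian matrix and average the sixth powers.
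- **(F3)** If a finite matrix with entries in $[0,1]$ has the form $\operatorname{Tr}(U_iY_j)$ with psd factors of order $D$, then the factors can be chosen with operator norm at most $\sqrt D$ (Briët *et al.* 2013, Theorem 6).

The first two lemmas show that noise brings any bounded psd-valued function close to a square of low degree.

**Lemma 1.** *Let $\theta,w\in(0,1]$ and $\sigma=\theta w^2/2$. For every psd-valued function $U$ on $\Sigma^m$, there is a psd block matrix $Z=(Z_{\alpha\beta})$ such that*

$$T_\sigma U(y)=\sum_{\alpha,\beta}w^{|\alpha|+|\beta|}\varphi_\alpha(y)\varphi_\beta(y)Z_{\alpha\beta}
\qquad\text{and}\qquad
\operatorname{Tr}Z^{1+\theta}\le\mathbb E\operatorname{Tr}U^{1+\theta}.$$

*Proof.* First let $m=1$. Write $U(y)^{1/2}=\sum_\alpha\varphi_\alpha(y)A_\alpha$ with symmetric $A_\alpha$. Put $S=\sum_{\alpha\ge1}A_\alpha^2$, $X=\mathbb EU=A_0^2+S$ and $\kappa=\theta/2$. Let $Z=C^{\mathsf T}C$, where

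$$C=\begin{pmatrix}\sqrt\sigma\,A_0&\sqrt\kappa\,A_1&\cdots&\sqrt\kappa\,A_{q-1}\\ \sqrt{1-\sigma}\,X^{1/2}&0&\cdots&0\end{pmatrix}.$$

Let $C_\alpha$ denote the block columns of $C$. The two blocks of $\sum_\alpha w^{|\alpha|}\varphi_\alpha(y)C_\alpha$ are $\sqrt\sigma\,U(y)^{1/2}$ and $\sqrt{1-\sigma}\,X^{1/2}$. This proves the identity, since $T_\sigma U=\sigma U+(1-\sigma)X$.

We have $CC^{\mathsf T}=C_0C_0^{\mathsf T}+\operatorname{diag}(\kappa S,0)$. Both $C_0^{\mathsf T}C_0=\sigma A_0^2+(1-\sigma)X$ and $(CC^{\mathsf T})_{11}=\sigma A_0^2+\kappa S$ are at most $X$ in the psd order. Apply the tangent inequality at $CC^{\mathsf T}$ to the convex function $\operatorname{Tr}(\cdot)^{1+\theta}$, and then (F1). This gives

$$
\begin{aligned}
\operatorname{Tr}Z^{1+\theta}=\operatorname{Tr}(CC^{\mathsf T})^{1+\theta}
&\le\operatorname{Tr}(C_0C_0^{\mathsf T})^{1+\theta}+(1+\theta)\kappa\operatorname{Tr}\big[\big((CC^{\mathsf T})^\theta\big)_{11}S\big]\\
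&\le\operatorname{Tr}X^{1+\theta}+\theta\operatorname{Tr}(X^\theta S).
\end{aligned}\tag{3}
$$

For real numbers $u,x\ge0$ we have

$$u^{1+\theta}-x^{1+\theta}-(1+\theta)x^\theta(u-x)\ge\theta x^\theta(\sqrt u-\sqrt x)^2 .$$

This is clear if $x=0$. Otherwise scale to $x=1$ and use $u^{1+\theta}\ge u+\theta u\ln u\ge u+2\theta(u-\sqrt u)$.

Take orthonormal eigenbases of $U(y)$ and $X$. Apply the scalar inequality to each pair of eigenvalues, multiply by the squared inner product of the two eigenvectors, and sum. We obtain

$$\operatorname{Tr}U^{1+\theta}-\operatorname{Tr}X^{1+\theta}-(1+\theta)\operatorname{Tr}\big[X^\theta(U-X)\big]\ge\theta\operatorname{Tr}\big[X^\theta(U^{1/2}-X^{1/2})^2\big].$$

Now average over $y$. The third term on the left vanishes, and $\mathbb E(U^{1/2}-X^{1/2})^2=(A_0-X^{1/2})^2+S\succeq S$. Hence $\mathbb E\operatorname{Tr}U^{1+\theta}$ is at least the last expression in (3). This settles the case $m=1$.

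For general $m$, apply this case to $y_1$ for each fixed $(y_2,\dots,y_m)$. The result is a psd-valued function $Z(y_2,\dots,y_m)$ of larger order. Apply the same step to this function and $y_2$, and continue. The identities compose by linearity, and no step increases the expectation of $\operatorname{Tr}(\cdot)^{1+\theta}$. ∎

From now on, given $1\le d\le m$, we set

$$\rho=emq/d,\qquad \sigma=\frac{1}{32\,e\,b^6\ln\rho}. \tag{4}$$

**Lemma 2.** *Let $U$ map $\Sigma^m$ to $D\times D$ matrices with $0\preceq U\preceq I$. There is a matrix-valued function $P$ of degree at most $d$ such that $\|T_\sigma U-P^{\mathsf T}P\|_2\le3D\,2^{-d}$.*

*Proof.* Apply Lemma 1 with $\theta=1/\ln\rho$ and $w^2=1/(16eb^6)$. Write $Z=C^{\mathsf T}C$ and $W(y)=\sum_\alpha w^{|\alpha|}\varphi_\alpha(y)C_\alpha$. Then $W^{\mathsf T}W=T_\sigma U\preceq I$. Let $P=W^{\le d}$ and $R=W-P$.

For $\ell>d$, at most $(emq/\ell)^\ell\le\rho^\ell$ indices have degree $\ell$. Hölder's inequality for traces and the bound $\operatorname{Tr}Z^{1+\theta}\le D$ give

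$$\sum_{|\alpha|=\ell}\operatorname{Tr}Z_{\alpha\alpha}\le(D\rho^\ell)^{\theta/(1+\theta)}D^{1/(1+\theta)}\le De^\ell .$$

Therefore $\|R\|_2^2\le D\sum_{\ell>d}(ew^2)^\ell\le D(16b^6)^{-d}$. By (F2), $\|R\|_6\le b^d\sqrt D$. The Cauchy–Schwarz inequality then gives $\|R\|_4^4\le\|R\|_2\|R\|_6^3\le D^24^{-d}$.

Finally, $W^{\mathsf T}W-P^{\mathsf T}P=W^{\mathsf T}R+R^{\mathsf T}W-R^{\mathsf T}R$, and $W(y)$ has operator norm at most $1$. The error is thus at most $2\|R\|_2+\|R\|_4^2\le3D\,2^{-d}$. ∎

Let $\operatorname{agr}(x,y)$ be the number of coordinates on which $x,y\in\Sigma^m$ agree. A random word is *$4d$-wise uniform* if any $4d$ of its coordinates are independent and uniform.

**Proposition 3.** *Let $1\le d\le m/4$, and let $\rho$ and $\sigma$ be given by (4). Let $x^\omega\in\Sigma^m$ be $4d$-wise uniform, where $\omega$ ranges over a finite probability space. Let $\mathcal Y\subseteq\Sigma^m$ have a complement of measure at most $(\sigma/4)^2\rho^{-2d}$. Suppose that psd matrices $U_y$ and $Y_\omega$ of order $D$ satisfy*

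$$\operatorname{Tr}(U_yY_\omega)=1-\frac{2\operatorname{agr}(x^\omega,y)}{\sigma m}\qquad\forall y\in\mathcal Y,\ \forall\omega. \tag{5}$$

*Then $2^d\le6D^{5/2}$.*

*Proof.* The numbers in (5) lie in $[0,1]$. By (F3) and scaling, we may assume $U_y\preceq I$ and $Y_\omega\preceq DI$. Put $U(y)=U_y$ on $\mathcal Y$ and $U(y)=0$ elsewhere. Define the linear form

$$\Psi(F)=\mathbb E_\omega\operatorname{Tr}\big[F^{\le2d}(x^\omega)\,Y_\omega\big].$$

The function $|F^{\le2d}|^2$ has degree at most $4d$, so its mean at $x^\omega$ equals its uniform mean. Hence $|\Psi(F)|\le D^{3/2}\|F\|_2$. For the function $P$ of Lemma 2, $P^{\mathsf T}P$ is psd-valued and has degree at most $2d$, so $\Psi(P^{\mathsf T}P)\ge0$. It follows that

$$\Psi(T_\sigma U)\ge-3D^{5/2}2^{-d}. \tag{6}$$

Let $f_\omega(y)$ be the right side of (5), defined for all $y\in\Sigma^m$. It has degree at most $1$, and $|f_\omega|\le2/\sigma$. Noise applied to $x^\omega$ leaves an expected agreement of at least $\sigma m$, so $T_\sigma f_\omega(x^\omega)\le-1$. Moreover $\operatorname{Tr}(U(y)Y_\omega)=f_\omega(y)-f'_\omega(y)$, where $f'_\omega$ equals $f_\omega$ outside $\mathcal Y$ and $0$ on $\mathcal Y$. By assumption, $\|f'_\omega\|_2\le\rho^{-d}/2$.

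For every $x$ we have

$$\sum_{|\alpha|\le2d}\varphi_\alpha(x)^2=\sum_{\ell\le2d}\binom m\ell(q-1)^\ell\le\rho^{2d}.$$

By Cauchy–Schwarz, $|(T_\sigma f'_\omega)^{\le2d}(x^\omega)|\le1/2$. Thus $\Psi(T_\sigma U)\le-1/2$, and (6) gives the claim. ∎

### 4.4 The size of a formulation with a given gap

**Theorem 4.** *For every $\eta\in(0,1)$ there is $g_0$ such that the following holds for all $g\ge g_0$ and $n\ge g^{2+\eta}$. There is a 1-disruption instance with at most $n$ jobs and margin $g^{-1-\eta}$, on which every formulation with gap at most $g$ has size at least $2^{n/g^{2+\eta}}$.*

We apply Proposition 2 to the conflict graph, in the sense of (Feige *et al.* 1996), of a random constraint system. Random systems built from linear codes were used against the Lasserre hierarchy in (Tulsiani 2009). Here the right-hand sides of the system appear only in the weights.

*Proof.* Throughout, $g$ is large in terms of $\eta$.

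*Parameters.* Put $k=\lceil10/\eta\rceil+2$, $f=2k+2$ and $K=kf$. Let $r$ be the least power of $2$ for which $Q=r^K$ satisfies $Q^{1-2/k}\ge g$. Then $r\ge K$ and $Q\le2^Kg^{k/(k-2)}$. Hence $2Q+5\le g^{1+\eta}$ and $Q^{2+1/k}=O_\eta(g^{2+\eta/2})$. Set

$$\nu=\Big\lfloor\frac n{7Q^2\log_2Q}\Big\rfloor,\quad m=\nu Q,\quad q=r^{K-f}=Q^{1-1/k},\quad \xi=(4e2^KQ)^{-1/k},\quad d=\Big\lfloor\frac{\xi\nu}4\Big\rfloor .$$

Since $n\ge g^{2+\eta}$, we get $d\ge10n/g^{2+\eta}$. In particular $d\ge\xi\nu/8$, so $\rho\le8eQ^2/\xi\le Q^3$. By (4), $\sigma=\Omega(1/\ln Q)$, and therefore

$$\sigma q/12\ge Q^{1-2/k}\ge g. \tag{7}$$

*A hypergraph.* Take $K$ groups of $\nu$ variables. Choose hyperedges $E_1,\dots,E_m$ independently, each with one uniform variable from each group. We claim that, with positive probability, every nonempty family of at most $4d$ hyperedges has a member that shares at most $f$ variables with the rest of the family.

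Expose the $Ku$ choices of a given family of $u\le4d$ hyperedges one at a time. Each choice repeats an earlier variable with conditional probability at most $u/\nu$. If every member shares more than $f$ variables, there are at least $fu/2=(k+1)u$ repeats. The probability that this happens for some family of size $u$ is at most

$$\Big(\frac{em}u\Big)^u2^{Ku}\Big(\frac u\nu\Big)^{(k+1)u}=\Big(e2^KQ\,(u/\nu)^k\Big)^u\le4^{-u}.$$

These bounds sum to less than $1$, which proves the claim. Fix such a hypergraph.

Let $\Sigma=\mathbb F_r^{K-f}$. Let $\lambda:\mathbb F_r^K\to\Sigma$ be given by a Vandermonde matrix in which any $K-f$ columns are independent. For a uniform assignment $\omega$ of values in $\mathbb F_r$ to all variables, put $x^\omega_i=\lambda(\omega|_{E_i})$. In a family of at most $4d$ hyperedges, some $E_i$ has $K-f$ variables of its own. Then $x_i^\omega$ is uniform conditionally on the other coordinates in the family. By induction, $x^\omega$ is $4d$-wise uniform.

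*The instance.* Let $\mathcal G$ have a vertex $(i,v)$ for every $i\le m$ and $v\in\mathbb F_r^K$, read as an assignment to $E_i$. Two vertices are adjacent if they give different values to a common variable. Every set $H_\omega=\{(i,\omega|_{E_i}):i\le m\}$ is stable, and every stable set lies in some $H_\omega$.

Colour $(i,v)$ with $v$. This colouring is proper, because a variable has the same position in all hyperedges that contain it. Next, encode $\mathbb F_r$ with $\log_2r$ bits. For each variable in use and each bit, the vertices that set this bit to $0$ and those that set it to $1$ form a biclique. These bicliques cover $\mathcal G$, and each of the $\nu Q^2$ vertices lies in $\log_2Q$ of them. Proposition 2 gives an instance with at most $7\nu Q^2\log_2Q\le n$ jobs and margin $1/(2Q+5)\ge g^{-1-\eta}$.

*The weights.* For $y\in\Sigma^m$, let $a^y$ be $1$ on the vertices $(i,v)$ with $\lambda(v)=y_i$, and $0$ on all other jobs. The weight of $H_\omega$ is $\operatorname{agr}(x^\omega,y)$, and $\mathrm{OPT}(a^y)$ is the maximum of these weights.

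For fixed $\omega$ and uniform $y$, this weight is binomial with mean $m/q=\nu Q^{1/k}$. By the Chernoff bound, it exceeds $6m/q$ with probability at most $2^{-6m/q}$. There are $Q^\nu$ assignments $\omega$. Hence the complement of $\mathcal Y=\{y:\mathrm{OPT}(a^y)\le6m/q\}$ has measure at most

$$Q^\nu2^{-6\nu Q^{1/k}}\le Q^{-3\nu}\le(\sigma/4)^2\rho^{-2d}.$$

The last step uses $\rho\le Q^3$, $d\le\nu/4$ and $(\sigma/4)^2\ge1/Q$.

*The factorization.* Consider a formulation $(\mathcal A,\pi)$ of size $D$ and gap at most $g$. By (7), for each $y\in\mathcal Y$ the affine function $1-2\,a^y\cdot\pi(Y)/(\sigma m)$ is nonnegative on the feasible matrices $Y$.

We use the standard duality argument (Gouveia *et al.* 2013). After passing to the smallest face of the psd cone that contains the feasible set, we may assume that $\mathcal A$ contains a positive definite matrix. This does not increase $D$. By strong duality, the function above equals $\operatorname{Tr}(U'_yY)+\mu_y$ on $\mathcal A$, for some $U'_y\succeq0$ and $\mu_y\ge0$.

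Let $Y'_\omega$ be a feasible matrix that $\pi$ maps to the incidence vector of $H_\omega$. Then $U_y=\operatorname{diag}(U'_y,\mu_y)$ and $Y_\omega=\operatorname{diag}(Y'_\omega,1)$ satisfy (5). Proposition 3 gives

$$6(D+1)^{5/2}\ge2^d\ge2^{10n/g^{2+\eta}}.$$

Since $n\ge g^{2+\eta}$, it follows that $D\ge2^{n/g^{2+\eta}}$. ∎

## 5 Comparison of the compact formulation with all others

The exponent $2$ in Theorem 4 cannot be lowered. This follows by extending the greedy argument of (Feige and Jozeph 2014) and (Bazzi *et al.* 2015).

**Theorem 5.** *For every instance with at most $n$ jobs and every even integer $g\ge2$, there is a linear formulation with gap at most $g$ and size at most $2n+g^{2\lceil4n/g^2\rceil}$. If the instance has a positive margin, adding one valid inequality to $\mathcal F_{zh}$ gives gap at most $2\lceil\sqrt n\,\rceil$.*

*Proof.* Repeatedly remove from $J$ an anchored set of more than $2n/g$ jobs, as long as one exists among the remaining jobs. Fewer than $g/2$ sets are removed, so their total weight is at most $(g/2)\,\mathrm{OPT}(a)$ for every $a\ge0$.

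Let $J'$ be the set of remaining jobs and let $k=\lceil4n/g^2\rceil$. Every anchored subset of $J'$ splits into $g/2$ anchored sets, possibly empty, of at most $k$ jobs. The following constraints are therefore valid:

$$0\le h\le1,\qquad h|_{J'}\in\tfrac g2\operatorname{conv}\{\chi^H:\ H\subseteq J'\text{ anchored},\ |H|\le k\},$$

where $\chi^H$ is the incidence vector of $H$. They imply $a\cdot h\le g\,\mathrm{OPT}(a)$. The convex hull is described by at most $(en/k)^k\le g^{2k}$ nonnegative multipliers.

For $g=2\lceil\sqrt n\,\rceil$ we have $k=1$. With a positive margin all singletons are anchored, and the second constraint reduces to $\sum_{j\in J'}h_j\le\lceil\sqrt n\,\rceil$. ∎

Theorem 5 is an existence result. By Theorem 3, the additional inequality cannot be found in polynomial time unless P = NP.

**Corollary 1.** *Fix $0<\gamma\le1$, let $\gamma'=\min(\gamma,1/2)$, and fix $0<\eta<\gamma'$. Consider the instances with at most $n$ jobs and margin $n^{-\gamma}$, for large $n$.*

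*(a) Rounding $\mathcal F_{zh}$ gives approximation ratio $O(n^\gamma\log n)$. No polynomial-time algorithm has ratio $n^{\gamma-\eta}$ unless P = NP.*

*(b) With one additional inequality, and with none if $\gamma\le1/2$, $\mathcal F_{zh}$ has gap $O(n^{\gamma'}\log n)$. On some of these instances, every formulation with gap at most $n^{\gamma'-\eta}$ has size at least $2^{n^{1-2\gamma'+\eta}}$.*

*Proof.* The upper bounds follow from Theorem 1, applied with $2n$ in place of $n$, and from Theorem 5. The lower bound in (a) is Theorem 3. For (b), apply Theorem 4 with $g=n^{\gamma'-\eta}$, which satisfies $g^{1+\eta}\le n^{\gamma}$ and $g^{2+\eta}\le n^{2\gamma'-\eta}$. ∎

## References

arXiv:2612.35578, 2026, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", *Preprint*.

A. Bazzi, S. Fiorini, S. Pokutta, O. Svensson, 2015, "No Small Linear Program Approximates Vertex Cover within a Factor $2-\varepsilon$", arXiv:1503.00753.

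P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2019, "The Anchor-Robust Project Scheduling Problem", *Preprint* hal-02144834; published in *Operations Research*, doi:10.1287/opre.2022.2315.

P. Bendotti, Ph. Chrétienne, P. Fouilhoux, A. Pass-Lanneau, 2021, "Dominance-based linear formulation for the Anchor-Robust Project Scheduling Problem", arXiv:2106.12055.

R. Bhatia, 1997, *Matrix Analysis*, Springer.

J. Briët, D. Dadush, S. Pokutta, 2013, "On the existence of 0/1 polytopes with high semidefinite extension complexity", arXiv:1305.3268.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, 1996, "Interactive proofs and the hardness of approximating cliques", *Journal of the ACM*, Vol. 43, pp. 268–292.

U. Feige and S. Jozeph, 2014, "Demand queries with preprocessing", *Proceedings of ICALP*.

J. Gouveia, P. A. Parrilo, R. R. Thomas, 2013, "Lifts of convex sets and cone factorizations", *Mathematics of Operations Research*, Vol. 38, pp. 248–264.

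P. K. Kothari and A. D. Lin, 2026, "Exponential Lower Bounds on Semidefinite Programming Relaxations for CSPs", arXiv:2612.02300.

J. R. Lee, P. Raghavendra, D. Steurer, 2015, "Lower bounds on the size of semidefinite programming relaxations", *Proceedings of STOC*.

R. O'Donnell, 2014, *Analysis of Boolean Functions*, Cambridge University Press.

OpenAI, 2026, "Exponential PSD rank of positively shifted matching matrices", *Preprint*, `github.com/openai/math`.

A. Pass-Lanneau, P. Bendotti, Ph. Chrétienne, P. Fouilhoux, 2020, "Mixed-Integer Programming Formulations for the Anchor-Robust Project Scheduling Problem", *Extended abstract*.

M. Tulsiani, 2009, "CSP gaps and reductions in the Lasserre hierarchy", *Proceedings of STOC*.

D. Zuckerman, 2007, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number", *Theory of Computing*, Vol. 3, pp. 103–128.
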